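# Approximation Rates of Shallow Neural Networks with Arbitrary Activation Functions: A Zero–One Law and the Critical Barron Index

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shallow networks with a periodic activation function approximate the spectral Barron space $\mathscr B^m$ in $H^m$ at the rate $n^{-1/2}$. We ask which other activation functions do so, and how much extra smoothness the remaining ones need. For every activation function in $H^m_{\rm loc}$, with unrestricted weights, we prove a zero–one law: either the rate $n^{-1/2}$ holds, or networks of every width have the same worst-case error as the zero function. More generally, a single index $s_*$, independent of the dimension, determines all approximation exponents below $1/2$. For bounded non-constant activation functions and the $L^2$ norm, the values of $s_*$ fill exactly $[0,1]$. In particular, although $\mathscr B^{1/2}$ suffices for every sigmoid, there is a bounded activation function for which no space $\mathscr B^s$ with $s<1$ gives the rate $n^{-1/2}$.

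**Keywords:** Shallow neural networks; Approximation rates; Barron spaces; Activation functions; Zero–one law

## 1. Introduction

Let $\Omega\subset\mathbb R^d$ be a bounded domain, $m\ge0$ an integer, and $\sigma:\mathbb R\to\mathbb C$ a Borel function in $H^m_{\rm loc}(\mathbb R)$. The networks of width $n$ form the set
$$\Sigma_n^d(\sigma)=\Big\{\sum_{i=1}^n a_i\sigma(w_i\cdot x+b_i):\ w_i\in\mathbb R^d,\ b_i\in\mathbb R,\ a_i\in\mathbb C\Big\}.$$
Put $\langle\xi\rangle=1+|\xi|$ and normalize the Fourier transform by $f(x)=\int\hat f(\xi)e^{i\xi\cdot x}d\xi$. The spectral Barron norm is
$$\|f\|_{\mathscr B^s(\Omega)}=\inf\Big\{\int_{\mathbb R^d}\langle\xi\rangle^s|\hat f_e(\xi)|\,d\xi:\ f_e\in L^1(\mathbb R^d),\ f_e|_\Omega=f\Big\}.$$
With $\|f\|_{H^m}^2=\sum_{|\alpha|\le m}\|\partial^\alpha f\|_{L^2}^2$, we study
$$E_n(f)=\inf_{g\in\Sigma_n^d(\sigma)}\|f-g\|_{H^m(\Omega)},\qquad \mathcal E_n(s)=|\Omega|^{-1/2}\sup_{\|f\|_{\mathscr B^{m+s}(\Omega)}\le1}E_n(f),\quad s\ge0.$$
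The zero network gives $\mathcal E_n(s)\le1$. Testing on $e^{i\xi\cdot x-\epsilon|x|^2}$ and letting $\epsilon\to0$ gives
$$E_n(e^{i\xi\cdot x})\le|\Omega|^{1/2}\langle\xi\rangle^{m+s}\,\mathcal E_n(s).\tag{1}$$

The rate $n^{-1/2}$ goes back to Jones [3] for the cosine, to Barron [1] for sigmoids, and to Mhaskar and Micchelli [8] for periodic activation functions. Siegel and Xu [11] proved the following two results.

**Theorem A.** *If $\sigma\in W^{m,\infty}(\mathbb R)$ is periodic and non-constant, then $\mathcal E_n(0)\le Cn^{-1/2}$.*

**Theorem B.** *Let $m=0$. If $\sigma$ is bounded and $\hat\sigma$ is a non-zero bounded function on some open interval, then $\mathcal E_n(1)\le Cn^{-1/4}$.*

For sigmoids, Barron's hypothesis $f\in\mathscr B^1$ was weakened to $f\in\mathscr B^{1/2}$ by Siegel and Xu [12]. Liao and Ming [5] and Liao, Ming and Yu [6] treated lower smoothness, with matching lower bounds for ReLU.

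**Theorem C.** *Let $m=0$ and $\Omega=(0,1)^d$. If $\sigma$ is a bounded sigmoid, then $\mathcal E_n(s)\le Cn^{-s}$ for $0<s\le1/2$.*

These theorems give sufficient conditions on $\sigma$. Lu and Huang [7, Example 1] proposed $\sigma(t)=e^{-|t|}$ to show that periodicity cannot be dropped from Theorem A. The lower bound stated there has order $n^{-1+\epsilon}$, which is compatible with Theorem A. Their example nevertheless suggests two questions.

**Question 1.** For exactly which activation functions does the conclusion of Theorem A hold, and which rates are possible when it fails?

**Question 2.** How much Barron smoothness can an activation function need for the rate $n^{-1/2}$? Are there thresholds other than $0$ and $1/2$?

The answers depend only on crude approximation of a single wave in one variable. Write $e_\lambda(t)=e^{i\lambda t}$, and let $\|\cdot\|$ and $(\cdot,\cdot)$ be the norm and inner product of $L^2(0,1)$. For $\kappa\ge0$ consider the following condition.

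**$(W_\kappa)$** There are $C>0$ and $q<1$ such that, for every sufficiently large $\lambda$, some univariate network $g$ of width at most $C\lambda^\kappa$ satisfies
$$\|g\|_{H^m(0,1)}\le C,\qquad\|g^{(m)}-e_\lambda\|\le q.\tag{2}$$

The zero network satisfies (2) with $q=1$, so the condition asks only for a fixed improvement on it.

**Theorem 1.** *Let $\sigma\in H^m_{\rm loc}(\mathbb R)$ and $\kappa\ge0$. The following are equivalent.*

*(i) $\sigma$ satisfies $(W_\kappa)$.*

*(ii) For every $d$ and $\Omega$, $\mathcal E_n(\kappa/2)\le Cn^{-1/2}$, where $C$ depends only on $\sigma,m,\kappa$ and $\operatorname{diam}\Omega$.*

*If $\kappa>0$, then for any fixed $0<s\le\kappa/2$ they are also equivalent to*

*(iii) $\mathcal E_n(s)=O(n^{-s/\kappa})$ on one domain, or equivalently on every domain.*

*If $\kappa=0$, they are also equivalent to*

*(iv) $\mathcal E_n(0)<1$ for one $n$ and one domain.*

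**Corollary 1 (zero–one law).** *Either $\mathcal E_n(0)\le Cn^{-1/2}$ on every domain, or $\mathcal E_n(0)=1$ for every $n$ on every domain. In the second case, for every positive sequence $\epsilon_n\to0$ there is $f\in\mathscr B^m(\Omega)$ with $E_n(f)\ne O(\epsilon_n)$.*

**Corollary 2.** *The critical Barron index*
$$s_*(\sigma)=\inf\{s\ge0:\mathcal E_n(s)=O(n^{-1/2})\}\in[0,\infty]$$
*does not depend on $d$ or $\Omega$. For $0<s<s_*$,*
$$\sup\{\gamma\ge0:\mathcal E_n(s)=O(n^{-\gamma})\}=\frac{s}{2s_*}.$$

**Example 1.** Let $\sigma(t)=e^{-|t|}$ and $m=0$. The real part of $g\in\Sigma_n^1(\sigma)$ is a combination of at most $n$ real exponentials on each of at most $n+1$ intervals. It therefore changes sign $O(n^2)$ times. For $\lambda\ge Cn^2$ it keeps its sign on most periods of $\cos\lambda t$, so $\|g-e_\lambda\|\ge1/3$. By (1) and Corollary 1, $\mathcal E_n(0)=1$ for all $n$, in every dimension.

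Section 3 gives an explicit test for bounded activation functions and determines all the values of $s_*$ in that class. We use no result of [7]. The proof of Theorem 1 needs two lemmas.

**Lemma 1.** *Under $(W_\kappa)$, after increasing $C$ and $q<1$, a network satisfying (2) and of width at most $C\langle\lambda\rangle^\kappa$ exists for every $\lambda\in\mathbb R$.*

*Proof.* The reflection $t\mapsto1-t$ reverses the sign of the frequency. If $\|g^{(m)}-e_{l\lambda}\|\le q$ with $l\in\mathbb N$, the mean square error is at most $q^2$ on one of the $l$ equal subintervals of $(0,1)$. Rescaling that interval and multiplying by a constant gives a network $\tilde g$ with $\|\tilde g^{(m)}-e_\lambda\|\le q$. This covers every $\lambda\neq0$.

Fix $q'\in(q,1)$. By continuity, $\|g^{(m)}-e_\lambda\|<q'$ can also be achieved at $\lambda=0$. This inequality is open in $\lambda$, so finitely many networks serve any compact range of frequencies. ∎

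The next lemma turns crude approximations into an exact representation. Averaging over biases is the device behind Theorem A. Here it leaves a smooth amplitude, which we remove by iteration.

**Lemma 2.** *Assume $(W_\kappa)$ and put $r=m+\kappa/2$. There are $C,\delta>0$ and, for every $\lambda\in\mathbb R$, a network $g_\lambda$ and a smooth function $\psi_\lambda$ supported in $(\delta,1-\delta)$, such that*
$$\operatorname{width}(g_\lambda)\le C\langle\lambda\rangle^\kappa,\qquad\|g_\lambda\|_{H^m(0,1)}\le C,\qquad|\psi_\lambda|\le C\langle\lambda\rangle^m.$$
*Moreover, with $T_\lambda(y)=\int\psi_\lambda(b)g_\lambda(b+y)\,db$, every $\mu\in\mathbb R$ admits an expansion*
$$e^{i\mu z}=\sum_{k\in\mathbb Z}\alpha_kT_{(\mu+k)/\delta}(\delta z),\qquad\sum_k\langle\mu+k\rangle^r|\alpha_k|\le2\langle\mu\rangle^r,\tag{3}$$
*which converges in $C^m[-1,1]$.*

*Proof.* The networks of Lemma 1 satisfy $\|g^{(m)}\|\le2$ and $|(g^{(m)},e_\lambda)|\ge1-q$. Choose a real $\phi\in C_c^\infty(0,1)$ with $\|1-\phi\|\le(1-q)/4$. Then $|(g^{(m)},\phi e_\lambda)|\ge(1-q)/2$. Let $g_\lambda$ be the multiple of $g$ with $(g_\lambda^{(m)},\phi e_\lambda)=1$, and put $\psi_\lambda=(-1)^m(\phi e_{-\lambda})^{(m)}$.

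Take $\delta$ so small that $\operatorname{supp}\phi\subset(\delta,1-\delta)$. For $|y|\le\delta$, integration by parts gives
$$T_\lambda(y)=e^{i\lambda y}H_\lambda(y),\qquad H_\lambda(y)=\int_0^1g_\lambda^{(m)}(t)e^{-i\lambda t}\phi(t-y)\,dt.$$
We have $H_\lambda(0)=1$, and each derivative of $H_\lambda$ is bounded on $\mathbb R$ uniformly in $\lambda$.

Let $\chi\in C_c^\infty(-\pi,\pi)$ equal $1$ on $[-1,1]$. Each $C^l$ norm of $\chi(z)(1-H_\lambda(\delta z))$ is $O(\delta)$, uniformly in $\lambda$. For small $\delta$, its Fourier coefficients $\gamma_{\lambda,k}$ thus satisfy $\sum_k\langle k\rangle^r|\gamma_{\lambda,k}|\le1/2$. For $|z|\le1$ we obtain
$$e^{i\mu z}=T_{\mu/\delta}(\delta z)+\sum_k\gamma_{\mu/\delta,k}\,e^{i(\mu+k)z}.$$
Apply this identity to each exponential on the right, and repeat. Since $\langle\mu+k\rangle\le\langle\mu\rangle\langle k\rangle$, the weighted $\ell^1$ norm of the remainder after $j$ steps is at most $2^{-j}\langle\mu\rangle^r$. This gives (3). Convergence in $C^m$ follows from $r\ge m$ and $\|T_\lambda\|_{C^m[-\delta,\delta]}\le C\langle\lambda\rangle^m$. ∎

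## 2. The Proof of Theorem 1

**Sufficiency of $(W_\kappa)$.** We show that
$$E_n(f)\le C|\Omega|^{1/2}n^{-1/2}\int\langle\xi\rangle^r|u(\xi)|\,d\xi\qquad\text{for } f(x)=\int u(\xi)e^{i\xi\cdot x}d\xi.\tag{4}$$
Translate so that $0\in\Omega$, and let $D=\operatorname{diam}\Omega$. Approximate $f$ by finite sums of plane waves. To a wave with $\xi=|\xi|\omega$, $|\omega|=1$, apply (3) with $\mu=D|\xi|$ and $z=\omega\cdot x/D$. This shows that $f$ is a limit in $H^m(\Omega)$ of finite sums
$$F(x)=\sum_l\alpha_lT_{\lambda_l}(v_l\cdot x),\qquad|v_l|=\delta/D,\qquad V:=\sum_l|\alpha_l|\langle\lambda_l\rangle^r\le C\int\langle\xi\rangle^r|u|.$$

We approximate $F$ by a variant of Maurey's sampling argument [10], in which wide subnetworks are drawn less often. Discard the terms with $\alpha_l=0$. For a small constant $c>0$, let $K_l$ be Poisson variables with means
$$\pi_l=cn\,|\alpha_l|\langle\lambda_l\rangle^{m-\kappa/2}/V.$$
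Let $b_{li}$ be uniform on $(0,1)$, with all variables independent, and put
$$G(x)=\sum_l\frac{\alpha_l}{\pi_l}\sum_{i=1}^{K_l}\psi_{\lambda_l}(b_{li})\,g_{\lambda_l}(b_{li}+v_l\cdot x).\tag{5}$$
Then $\mathbb EG=F$. The expected width of $G$ is at most $C\sum_l\pi_l\langle\lambda_l\rangle^\kappa=Ccn$, and we choose $c$ so that this is at most $n/2$.

Since $|v_l\cdot x|\le\delta$ on $\Omega$ and $\sum_{|\alpha|=j}v_l^{2\alpha}\le|v_l|^{2j}$, integrating first in $b$ gives
$$\int_0^1|\psi_{\lambda_l}(b)|^2\,\|g_{\lambda_l}(b+v_l\cdot x)\|_{H^m(\Omega)}^2\,db\le C|\Omega|\langle\lambda_l\rangle^{2m},$$
with $C$ independent of $d$. The variance formula for compound Poisson sums yields
$$\mathbb E\|G-F\|_{H^m(\Omega)}^2\le C|\Omega|\sum_l\frac{|\alpha_l|^2\langle\lambda_l\rangle^{2m}}{\pi_l}=\frac{C|\Omega|V^2}{cn}.$$
By Markov's inequality, with probability at least $1/6$ the width is at most $n$ and the squared error is at most three times this bound. This proves (4). Statement (ii) follows, and so does (iv) when $\kappa=0$.

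For (iii), let $\int\langle\xi\rangle^{m+s}|u|\le1$ and split $u$ at $\langle\xi\rangle=R:=n^{1/\kappa}$. The high-frequency part has $H^m(\Omega)$ norm at most $|\Omega|^{1/2}R^{-s}$. By (4), the low-frequency part has error at most $C|\Omega|^{1/2}n^{-1/2}R^{\kappa/2-s}=C|\Omega|^{1/2}R^{-s}$. Thus (iii) holds on every domain.

**Necessity of $(W_\kappa)$.** Let $f_\lambda(x)=(i\lambda)^{-m}e^{i\lambda x_1}$. By (1), each of (ii), (iii) and (iv) gives a domain $\Omega$, a number $q_0<1$ and, for all large $\lambda$, a network $G$ of width at most $C\lambda^\kappa$ with
$$\|f_\lambda-G\|_{H^m(\Omega)}\le q_0|\Omega|^{1/2}.$$
Fix $q\in(q_0,1)$. For a small fixed $h$, the domain contains disjoint axis-parallel cubes of side $h$ with total volume at least $(q_0/q)^2|\Omega|$. By Fubini's theorem, one of them contains a segment $x(t)=x^0+(ht,0,\dots,0)$ such that
$$\sum_{j\le m}\int_0^1|\partial_1^j(f_\lambda-G)(x(t))|^2dt\le q^2.$$
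The network $g(t)=h^{-m}e^{-i\lambda x_1^0}G(x(t))$ then satisfies (2) at frequency $h\lambda$. ∎

**Proof of Corollary 1.** The dichotomy is the case $\kappa=0$. For the last assertion we use the usual uniform boundedness argument (compare [2]). Let $X$ be the Banach space with norm $\|f\|_{L^1(\mathbb R^d)}+\int\langle\xi\rangle^m|\hat f|$, and suppose that $E_n(f)=O(\epsilon_n)$ for all $f\in X$.

By Baire's theorem, one of the closed sets $\{f:E_n(f)\le K\epsilon_n\text{ for all }n\}$ contains a ball. Taking differences gives $E_{2n}(f)\le C\epsilon_n\|f\|_X$. The functions $f_\lambda$, $\lambda\ge1$, multiplied by a fixed smooth cutoff equal to $1$ on $\Omega$, are bounded in $X$. Fixing a large $n$ and using the necessity argument, we obtain $(W_0)$. ∎

**Proof of Corollary 2.** Theorem 1 gives $2s_*=\inf\{\kappa:(W_\kappa)\text{ holds}\}$. It also shows that, for $s>0$ and $0<\gamma\le1/2$, the bound $\mathcal E_n(s)=O(n^{-\gamma})$ is equivalent to $(W_{s/\gamma})$. ∎

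## 3. A Criterion and Counterexamples for Bounded Activation Functions

From now on $m=0$. For bounded $\sigma$ define
$$U(\sigma)=\limsup_{\lambda\to\infty}\ \sup_{w,b\in\mathbb R}\Big|\int_0^1\sigma(wt+b)e^{-i\lambda t}dt\Big|.$$
Under an $\ell^1$ constraint on the coefficients, this number decides Question 1.

**Theorem 2.** *Let $\sigma$ be bounded.*

*(a) If $U(\sigma)>0$, the conclusion of Theorem A holds, even with networks satisfying $\sum|a_i|\le C\|f\|_{\mathscr B^0}$.*

*(b) If $U(\sigma)=0$, then for every $M$ the worst-case error of networks with $\sum|a_i|\le M$, of arbitrary width, on the unit ball of $\mathscr B^0(\Omega)$ equals $|\Omega|^{1/2}$.*

*(c) If $U(\sigma)=0$ and $\sigma$ takes finitely many values, then $\mathcal E_n(0)=1$ for all $n$.*

**Example 2.** Part (a) applies to every non-constant Bohr almost periodic function, since it has a non-zero Fourier–Bohr coefficient at a non-zero frequency. It also applies to $\sin(t^2)$: take $w=\lambda/(2b)$ and let $b\to\infty$.

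Part (c) does not extend to all bounded functions. The function $\sigma(t)=\sin t/(1+t^2)$ has bounded variation, so $U(\sigma)=0$. Yet $b^2\sigma(\lambda t+b)\to\sin\lambda t$ as $b\to\infty$ in $2\pi\mathbb N$, so $(W_0)$ holds.

The next two theorems answer Question 2.

**Theorem 3.** *(a) Suppose that $\sigma$ is not almost everywhere a polynomial and that, for some $\beta\le1$,*
$$\int_{-T}^T|\sigma|^2\le CT^{1-\beta}\qquad(T\ge1).\tag{6}$$
*Then $\mathcal E_n(1-\beta/2)\le Cn^{-1/2}$.*

*(b) Every number in $[0,1/2]$ is the index $s_*(\sigma)$ of a bounded Lipschitz activation function.*

**Theorem 4.** *For every $0\le\beta<1$ there is a $\{0,1\}$-valued activation function that satisfies (6) and the hypotheses of Theorem B, and has $s_*(\sigma)=1-\beta/2$.*

**Corollary 3.** *The critical Barron indices of bounded activation functions that are not almost everywhere constant fill exactly the interval $[0,1]$.*

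The case $\beta=0$ of Theorem 3(a) gives the rate $n^{-1/2}$ on $\mathscr B^1$ conjectured in [11], and is the easier half of Corollary 3. Theorem 4 shows that the smoothness $1$ cannot be lowered, even with unrestricted weights. For the activation function with $\beta=0$, the best exponent on $\mathscr B^s$, $0<s<1$, is exactly $s/2$. On $\mathscr B^{1/2}$ it is $1/4$, while every sigmoid attains $1/2$.

To handle unrestricted coefficients we use the following lemma. Its linear algebra step is that of the classical weight bounds for threshold gates [9].

**Lemma 3.** *Let $Y\subset\mathbb C$ be finite, $n\in\mathbb N$ and $\eta>0$. There is $B=B(Y,n,\eta)$ with the following property. If $h_1,\dots,h_n:(0,1)\to Y$ are measurable and $g=\sum a_ih_i$ has $\|g\|\le1$, then some $\tilde g=\sum\tilde a_ih_i$ satisfies*
$$\sum|\tilde a_i|\le B,\qquad\|\tilde g\|\le2,\qquad\|g-\tilde g\|_{L^1}\le\eta.$$

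*Proof.* The set $Y^n$ has finitely many subsets $F$. Hence there is $B_0$ such that, for all $F$ and $a$, some $\tilde a$ satisfies $\tilde a\cdot v=a\cdot v$ for $v\in F$ and $\|\tilde a\|_1\le B_0\max_{v\in F}|a\cdot v|$.

Let $K=|Y|^n$, and let $\pi(v)$ be the measure of the set where $(h_1,\dots,h_n)=v$. Fix a small $\tau_0>0$ and put $\tau_{l+1}=\tau_l^2$. One of the intervals $[\tau_l^2,\tau_l)$, $0\le l\le K$, contains no value $\pi(v)$. Call it $[\tau^2,\tau)$, and take $\tilde a$ for $F=\{v:\pi(v)\ge\tau\}$.

On $F$ we have $|a\cdot v|\le\tau^{-1/2}$, so $\|\tilde a\|_1\le B_0\tau^{-1/2}\le B_0\tau_K^{-1/2}=:B$. The functions $g$ and $\tilde g$ agree outside a set $Z$ of measure at most $K\tau^2$. For small $\tau_0$,
$$\|\tilde g\|_{L^2(Z)}\le B_0(K\tau_0)^{1/2}\max_{y\in Y}|y|\le1,\qquad\|g-\tilde g\|_{L^1}\le2|Z|^{1/2}\le\eta.\qquad∎$$

For Theorem 4 we also need an oscillatory integral estimate. Write $\operatorname{osc}u=\max_{[0,1]}u-\min_{[0,1]}u$ and $\|h\|_{BV}=\sup|h|+\operatorname{Var}h$.

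**Lemma 4.** *If $u$ is a non-constant real polynomial of degree at most two, then*
$$\Big|\int_0^1e^{iu}h\Big|\le C(\operatorname{osc}u)^{-1/2}\|h\|_{BV}.$$

*Proof.* Van der Corput's lemma [14, Ch. VIII, §1.2] bounds $|\int_Ie^{iu}h|$, on any interval $I$, by $C\Lambda^{-1/2}\|h\|_{BV}$ if $|u''|\ge\Lambda$. It gives $C\Lambda^{-1}\|h\|_{BV}$ if $u'$ is monotone and $|u'|\ge\Lambda$.

Write $u=at^2+bt+c$, so that $\operatorname{osc}u\le|a|+|b|$. If $|b|\le4|a|$, use the first bound. Otherwise $|u'|\ge|b|/2$, and we combine the second bound with the trivial one. ∎

## 4. The Proof of Theorem 2

(a) Write $U=U(\sigma)$ and $M_0=\sup|\sigma|$. Given $\mu>0$, choose $\lambda$ much larger than $\mu$ and a neuron $h$ with $|(h,e_\lambda)|\ge3U/4$. Cut $(0,1)$ into intervals of length $\mu/\lambda$ and a shorter remainder. On one of these intervals the mean of $he_{-\lambda}$ has modulus at least $2U/3$. Rescaling gives a neuron $h_\mu$ with $|(h_\mu,e_\mu)|\ge2U/3$.

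By reflection, and by continuity at $0$, for every real $\mu$ there is a neuron with $|(h_\mu,e_\mu)|\ge\rho:=U/2$. For a suitable $c_\mu$ of modulus $\rho/M_0^2$,
$$\|c_\mu h_\mu-e_\mu\|^2\le1-\rho^2/M_0^2.$$
Use these networks in Lemma 2. Each $g_\lambda$ is then one neuron with a uniformly bounded coefficient. In (5) we have $|\alpha_l|/\pi_l=V/(cn)$, and the selected network has at most $n$ terms. Its coefficients therefore have $\ell^1$ norm at most $CV$.

(b) Suppose that the worst-case error is less than $|\Omega|^{1/2}$. Restriction to a segment, as in Section 2, does not increase the $\ell^1$ norm. So for all large $\lambda$ we obtain a univariate $g$ with $\sum|a_i|\le M$ and $\|g-e_\lambda\|\le q<1$. Then $|(g,e_\lambda)|\ge1-q$, which gives $U(\sigma)\ge(1-q)/M>0$.

(c) If $\mathcal E_n(0)<1$ for some $n$, then $(W_0)$ gives networks of bounded width with $\|g\|\le2$ and $|(g,e_\lambda)|\ge1-q$. Apply Lemma 3 to $g/2$ with $\eta=(1-q)/4$. It follows that $U(\sigma)\ge(1-q)/(4B)>0$. ∎

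## 5. The Proof of Theorem 3

(a) We use a truncated form of the ridgelet reconstruction formula (see [13]). The tempered distribution $\hat\sigma$ is not supported at the origin. So there is $\zeta\in C_c^\infty(\mathbb R\setminus\{0\})$ such that $\psi(t)=\int\zeta(\tau)e^{-i\tau t}d\tau$ satisfies $\int\sigma\psi=1$.

Let $\tau_0=\operatorname{dist}(0,\operatorname{supp}\zeta)$, and let $\chi\in C_c^\infty(\mathbb R)$ equal $1$ on $[-1-\tau_0^{-1},1+\tau_0^{-1}]$. For $x\in[0,1]$ and $\lambda\ge1$ put
$$F(x)=\iint\zeta(\tau)\chi(b/\lambda)e^{-i\tau b}\,\sigma(\lambda x/\tau+b)\,db\,d\tau.$$
The substitution $t=\lambda x/\tau+b$ gives
$$F(x)=e^{i\lambda x}\int\sigma(t)K(t)\,dt,\qquad K(t)=\int\zeta(\tau)\chi(t/\lambda-x/\tau)e^{-i\tau t}d\tau.$$
Here $K(t)=\psi(t)$ for $|t|\le\lambda$. Integration by parts gives $|K(t)|\le C_l\langle t\rangle^{-l}$ for every $l$, uniformly in $x$ and $\lambda$. Hence $\|F-e_\lambda\|\to0$ as $\lambda\to\infty$.

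The measure representing $F$ has total variation $O(\lambda)$. By (6), each neuron in it has norm $O(\lambda^{-\beta/2})$. Sampling $n$ neurons independently from this measure [10] approximates $F$ with error $O(\lambda^{1-\beta/2}n^{-1/2})$. Thus $(W_{2-\beta})$ holds, and Theorem 1 applies.

(b) Fix $0\le\kappa\le1$. Choose $I\subset\{0,1,2,\dots\}$ with $\#(I\cap[0,l))=\lfloor(1-\kappa)l\rfloor$ for all $l$. Let $S$ be the set of non-negative integers whose non-zero binary digits all occupy positions in $I$. Define $S'$ in the same way from the complement of $I$. Put
$$h(t)=\max\{0,\min\{t,1-t\}\},\qquad\sigma(t)=\sum_{k\in S}h(t-k).$$

Every non-negative integer is uniquely $k+k'$ with $k\in S$ and $k'\in S'$. On $[0,2^l]$, the sum $\sum_{k'\in S',\,k'<2^l}\sigma(t-k')$ therefore equals the $1$-periodic extension $\tilde h$ of $h|_{[0,1]}$. This sum has at most $2^{\kappa l+1}$ terms. Hence $\tilde h(\lambda t/2\pi)$ agrees on $(0,1)$ with a network of width $O(\lambda^\kappa)$. It is bounded, and its inner product with $e_\lambda$ tends to $-\pi^{-2}$. A fixed multiple of it verifies $(W_\kappa)$, so $s_*\le\kappa/2$.

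For the reverse inequality let $\kappa>0$, $\lambda=2\pi K$ with $K\in\mathbb N$, and $n\le cK^\kappa$. An interval of length $L\ge1$ meets at most $CL^{1-\kappa}$ of the hats. Given $g\in\Sigma_n^1(\sigma)$, it follows that:

- the neurons with $|w_i|>K$ vanish outside a set $Z\subset(0,1)$ of measure at most $CnK^{-\kappa}$;
- the other neurons have at most $CnK^{1-\kappa}$ breakpoints in $(0,1)$.

For small $c$, at least half of the $K$ periods of $e_\lambda$ contain none of these breakpoints and lie at least half outside $Z$. On such a period, the values of $g$ outside $Z$ lie on a straight line in $\mathbb C$. For a small absolute $c_0$, at most a quarter of the unit circle lies within $c_0$ of any line. Thus $\|g-e_\lambda\|^2\ge c_0^2/8$.

By (1), on $(0,1)$ we get $\mathcal E_n(s)\ge c'K^{-s}$ for $n=\lfloor cK^\kappa\rfloor$. Therefore $s_*\ge\kappa/2$. ∎

## 6. The Proof of Theorem 4

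We construct $\sigma$ as a smooth function plus many small oscillating layers. At selected frequencies only the smooth part correlates with a wave, while the layers produce an error that a network cannot cancel. The recursion is in the spirit of Kahane's martingale constructions [4]. Its phases are quadratic so that distinct translates are almost orthogonal.

**The construction.** On $[0,\infty)$ let $P_0(u)=\frac12(1+u)^{-\beta/2}$. Let $\chi_j$ be smooth and compactly supported, with $0\le\chi_j\le1$ and $\chi_j=1$ on $[0,j]$. Given $\epsilon_j\in(0,1]$, define the layer $D_j$ by
$$A_j=\chi_jP_{j-1}(1-P_{j-1}),\qquad D_j(u)=\epsilon_jA_j(u)\cos(\theta_j^{-2}u),\qquad P_j=P_{j-1}+D_j.$$
Here $\theta_0=1$, and $\theta_j\in(0,\theta_{j-1}/2]$ is chosen so that
$$\theta_j^{1/2}V_j^2\le2^{-j}\epsilon_j,\qquad V_j=1+\|A_j\|_{BV}+\sum_{l<j}\big(\|D_l\|_{BV}+\|D_l'\|_\infty\big).\tag{7}$$
By induction $0<P_j<1$. Also $\theta_j\le\epsilon_j$. The numbers $\epsilon_j$ will be chosen at the end, with $\sum\epsilon_j^2=\infty$.

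Let $u$ and $\tilde u$ be squares of real affine functions. Composition with either at most doubles a $BV$ norm. If $\operatorname{osc}u\ge\theta_j$, then Lemma 4 and (7) give
$$|(D_j(u),h)|\le C2^{-j}\epsilon_j\|h\|_{BV},\qquad\sum_{l<j}|(D_j(u),D_l(\tilde u))|\le C2^{-j}\epsilon_j.\tag{8}$$
If $\operatorname{osc}(u+\tilde u)\ge\theta_j$ and $\operatorname{osc}(u-\tilde u)\ge\theta_j$, the product formula for cosines gives
$$|(D_j(u),D_j(\tilde u))|\le C2^{-j}\epsilon_j.\tag{9}$$

Fix a non-constant $u$. By (8), the inner products of distinct terms of $\sum_jD_j(u)$ are absolutely summable. The partial sums are bounded by $1$. Hence $\sum_j\|D_j(u)\|^2<\infty$, and the series converges in $L^2(0,1)$. So $P_j(t^2)$ converges in $L^2_{\rm loc}(\mathbb R)$ to an even function $\sigma$.

Lemma 4 also gives $\|D_j(u)\|^2=\frac12\epsilon_j^2\|A_j(u)\|^2+O(2^{-j})$ for large $j$. Since $A_j(t^2)\to\sigma(1-\sigma)$ in $L^2_{\rm loc}$ and $\sum\epsilon_j^2=\infty$, we have $\sigma(1-\sigma)=0$ almost everywhere. We take an even Borel representative with values in $\{0,1\}$.

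The second-derivative form of van der Corput's lemma gives, for all $T$ and $\xi$,
$$\Big|\int_{-T}^TD_j(t^2)e^{-i\xi t}dt\Big|\le C\theta_jV_j\le C2^{-j}.$$
Put $p_0(t)=P_0(t^2)$. Taking $\xi=0$ shows that $\int_{-T}^T(\sigma-p_0)$ is bounded. Therefore $\sigma$ satisfies (6) and is not almost everywhere constant. The same estimate shows that $\hat\sigma-\hat p_0$ is continuous, and $\hat p_0$ is continuous away from $0$ because $p_0'\in L^1$. So $\sigma$ satisfies the hypotheses of Theorem B. By Theorem 3(a), $s_*(\sigma)\le1-\beta/2$.

The lower bound rests on the following proposition.

**Proposition 1.** *Fix the first $J$ layers. There is a constant $C_J$ such that, for every $\lambda\in2\pi\mathbb N$ and $n\in\mathbb N$, some $\epsilon>0$ has the following property. For every continuation with $\epsilon_j\le\epsilon$ for $j>J$ and $\sum\epsilon_j^2=\infty$,*
$$|(g,e_\lambda)|\le\Big(C_Jn^{1/2}\lambda^{\beta/2-1}+\frac14\Big)\|g\|\qquad\text{for all }g\in\Sigma_n^1(\sigma).$$

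*Proof.* Let $p(t)=P_J(t^2)$. This smooth function takes values in $(0,1)$ and equals $p_0$ outside a compact set. Consequently
$$p(t)(1-p(t))\ge c_J\langle t\rangle^{-\beta},\qquad\|p\|_{BV[T,\infty)}\le C_J\langle T\rangle^{-\beta}\quad(T\ge0).\tag{10}$$
Since $\sigma$ is even, it suffices to consider parameters $z=(w,b)$ with $w\ge0$. Put
$$S(z)=\int_0^1p(wt+b)e^{-i\lambda t}dt,\qquad L(z)=\max_{t\in[b,b+w]}\langle t\rangle.$$
The proof consists of four claims.

**Claim 1.** *We have $|S(z)|\le C_J\lambda^{\beta/2-1}L(z)^{-\beta/2}$. Moreover, $S(z)\to0$ uniformly as $w\to0$ or $L(z)\to\infty$.*

If $L\le\lambda$, integration by parts gives $|S|\le C_J/\lambda$, which suffices.

If $L>\lambda$, put $T=L/\lambda$. By (10) and integration by parts, the region $|wt+b|\ge T$ contributes at most $C_J\lambda^{-1}T^{-\beta}$. If the remaining region is non-empty, then $w\ge L-1-T\ge L/2$. Its contribution is then at most $w^{-1}\int_{-T}^Tp\le C_J\lambda^{-1}T^{-\beta}$. Since $T^{-\beta}\le T^{-\beta/2}$, the bound follows.

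The limits hold because $e_\lambda$ has mean zero, $p$ is Lipschitz, and $p$ has a limit as $|t|\to\infty$. This proves Claim 1.

Now let $\|g\|\le1$ and $\eta=1/10$. By Lemma 3, at the cost of changing $(g,e_\lambda)$ by at most $\eta$, we may replace $g$ by a network
$$g=\sum_{i=1}^na_i\sigma(w_it+b_i),\qquad\sum|a_i|\le B,\qquad\|g\|\le2,$$
where $B$ depends only on $n$.

By Claim 1 there is a compact set $\mathcal K\subset\{w>0\}$ outside which $|S|\le\eta/B$. We measure distances between parameters in the $\ell^1$ norm. Choose $\delta>0$ so small that, on the closed $n\delta$-neighbourhood $\mathcal K'$ of $\mathcal K$, we have $w\ge4n\delta$ and $S$ varies by at most $\eta/B$ over distances at most $n\delta$.

Join two neurons when their parameters $z_i=(w_i,b_i)$ are within $\delta$, and call the connected components *clusters*. A cluster and its neurons are *active* if the cluster has a member in $\mathcal K$. For each active cluster $\Gamma$ choose one such member $z_\Gamma$, and put
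$$a_\Gamma=\sum_{i\in\Gamma}a_i,\qquad n_\Gamma=\#\Gamma,\qquad W_\Gamma=\bigcap_{i\in\Gamma}[b_i,b_i+w_i].$$
All active parameters lie in $\mathcal K'$, and $|W_\Gamma|\ge w_i/2$ for $i\in\Gamma$.

Let $u_i=(w_it+b_i)^2$ and $\nu_i=(\sigma-p)(w_it+b_i)$. In what follows, the constants in $O(\cdot)$ and the required smallness of $\epsilon$ may depend on the first $J$ layers, $\lambda$ and $n$. They do not depend on the network or on the later layers. Sums over $\Gamma$ run over active clusters.

**Claim 2.** *We have $|(g,e_\lambda)|\le\sum_\Gamma|a_\Gamma||S(z_\Gamma)|+\eta+O(\epsilon)$.*

For every $i$ there is a decomposition
$$\nu_i=c_i+r_i+\sum_{j>J,\ \theta_j\le\operatorname{osc}u_i}D_j(u_i),\qquad|c_i|\le1,\quad\|r_i\|_\infty\le2\epsilon,\tag{11}$$
with $c_i$ constant. This is trivial if $w_i=0$ or if no layer $j>J$ is omitted from the sum. Otherwise let $l$ be the last omitted index, so that $\operatorname{osc}u_i<\theta_l$. By (7), the function $\sum_{J<j<l}D_j(u_i)=(P_{l-1}-P_J)(u_i)$ has oscillation at most $\epsilon$. Since $|D_l|\le\epsilon$, (11) follows.

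By (8) and (11), $(\nu_i,e_\lambda)=O(\epsilon)$. Hence $(g,e_\lambda)=\sum_ia_iS(z_i)+O(\epsilon)$. Replace $S(z_i)$ by $S(z_\Gamma)$ for active neurons and by $0$ for the others. This changes the sum by at most $\eta$, which proves Claim 2.

**Claim 3.** *The function $G=\sum_{i\ \rm active}a_i\nu_i$ satisfies $\|G\|^2\le4+O(\epsilon)$.*

Let $i$ be active and $k$ arbitrary. Both $\operatorname{osc}u_i$ and $\operatorname{osc}(u_i+u_k)$ are at least $w_i^2/4$, which exceeds $\epsilon$ when $\epsilon$ is small.

Next, $\operatorname{osc}(u_i-u_k)$ is comparable to $|w_i^2-w_k^2|+|w_ib_i-w_kb_k|$. The map $(w,b)\mapsto(w^2,wb)$ is a diffeomorphism of the half-plane $w>0$, and $z_i$ lies in the compact set $\mathcal K'$. So there are $c,C>0$, depending only on $\mathcal K'$, such that
$$\operatorname{osc}(u_i-u_k)\le c\quad\Longrightarrow\quad|z_i-z_k|+\|u_i-u_k\|_\infty\le C\operatorname{osc}(u_i-u_k).\tag{12}$$
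In particular, for small $\epsilon$, we have $\operatorname{osc}(u_i-u_k)\ge\epsilon$ whenever $k$ is outside the cluster of $i$.

By (8), $(\nu_i,h)=O(\epsilon\|h\|_{BV})$. This applies to constants and to every $p(w_kt+b_k)$.

If $k$ is outside the cluster of $i$, expand $(\nu_i,\nu_k)$ using (11). The terms with $c_k$ and $r_k$ are $O(\epsilon)$. Pairs of different layers are controlled by (8), applied to the later layer, and pairs of equal layers by (9). Thus $(\nu_i,\nu_k)=O(\epsilon)$.

It follows that $(G,g-G)=O(\epsilon)$. Hence $\|G\|^2\le\|g\|^2+O(\epsilon)$, which proves Claim 3.

**Claim 4.** *We have*
$$\|G\|^2\ge\frac{c_J}2\sum_\Gamma\frac{|a_\Gamma|^2}{n_\Gamma}L(z_\Gamma)^{-\beta}-O(\epsilon).$$

Put $G_j=\sum_{i\ \rm active}a_iD_j(u_i)$. By (8), $\|G\|^2=\sum_{j>J}\|G_j\|^2+O(\epsilon)$.

Call $j>J$ *good* if no active pair satisfies $\theta_{j+1}\le\operatorname{osc}(u_i-u_k)<\theta_j$. At most $n^2$ indices fail to be good. For good $j$, the relation $\operatorname{osc}(u_i-u_k)<\theta_{j+1}$ is an equivalence relation on the active neurons, because $2\theta_{j+1}\le\theta_j$. By (12), each class $Q$ lies in one cluster.

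Let $a_Q=\sum_{i\in Q}a_i$, and let $u_Q$ be one of the $u_i$ with $i\in Q$. By (12) and (7), $\|D_j(u_i)-D_j(u_Q)\|_\infty=O(2^{-j}\epsilon)$ for $i\in Q$. Applying (9) to different classes, we obtain
$$\|G_j\|^2=\sum_Q|a_Q|^2\|D_j(u_Q)\|^2+O(2^{-j}\epsilon).$$

Let $u_\Gamma$ be the square of the increasing affine map from $[0,1]$ onto $W_\Gamma$. For $Q\subset\Gamma$ we have $\|D_j(u_Q)\|^2\ge\frac12\|D_j(u_\Gamma)\|^2$, since $|W_\Gamma|\ge w_i/2$. The Cauchy–Schwarz inequality gives $\sum_{Q\subset\Gamma}|a_Q|^2\ge|a_\Gamma|^2/n_\Gamma$. Hence, for good $j$,
$$\|G_j\|^2\ge\frac12\sum_\Gamma\frac{|a_\Gamma|^2}{n_\Gamma}\|D_j(u_\Gamma)\|^2-O(2^{-j}\epsilon).\tag{13}$$

The indices that are not good contribute at most $n^2\epsilon^2$ to $\sum_{j>J}\|D_j(u_\Gamma)\|^2$. Since $\sigma^2=\sigma$, we have $(\sigma-p)^2=p(1-p)+(\sigma-p)(1-2p)$. The two estimates in (8) therefore give
$$\sum_{j\ \rm good}\|D_j(u_\Gamma)\|^2=\frac1{|W_\Gamma|}\int_{W_\Gamma}(\sigma-p)^2+O(\epsilon)=\frac1{|W_\Gamma|}\int_{W_\Gamma}p(1-p)+O(\epsilon).$$
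By (10), the last average is at least $c_JL(z_\Gamma)^{-\beta}$. Summing (13) over good $j$ proves Claim 4.

For small $\epsilon$, Claims 3 and 4 give $\sum_\Gamma|a_\Gamma|^2L(z_\Gamma)^{-\beta}/n_\Gamma\le10/c_J$. Since $\sum_\Gamma n_\Gamma\le n$, Claim 1 and the Cauchy–Schwarz inequality give
$$\sum_\Gamma|a_\Gamma||S(z_\Gamma)|\le C_Jn^{1/2}\lambda^{\beta/2-1}.$$
Insert this in Claim 2. For the original network, the remaining terms total $2\eta+O(\epsilon)$, which is at most $1/4$ for small $\epsilon$. ∎

**Choice of the $\epsilon_j$.** We proceed in stages $k=1,2,\dots$. Suppose that $J$ layers have been fixed before stage $k$. Choose $\lambda_k\in2\pi\mathbb N$ with $\lambda_k\ge k$ and $C_J\lambda_k^{-1/(2k)}\le1/4$, and put
$$n_k=\lfloor\lambda_k^{2-\beta-1/k}\rfloor.$$
Take $\epsilon$ from Proposition 1 for $\lambda_k$ and $n_k$, decreased so that it exceeds neither $1$ nor any earlier value. Set the next $\lceil\epsilon^{-2}\rceil$ numbers $\epsilon_j$ equal to $\epsilon$.

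Then $\sum\epsilon_j^2=\infty$, and Proposition 1 applies to the final $\sigma$ at every stage. Every $g\in\Sigma^1_{n_k}(\sigma)$ therefore satisfies $|(g,e_{\lambda_k})|\le\|g\|/2$, and so $\|g-e_{\lambda_k}\|\ge\sqrt3/2$.

If $\mathcal E_n(s)=O(n^{-1/2})$ on $(0,1)$, then (1) gives $n_k^{1/2}\le C\lambda_k^s$ for all $k$. This forces $s\ge1-\beta/2$. Hence $s_*(\sigma)=1-\beta/2$, and Theorem 4 is proved. ∎

**Remark 1.** This lower bound is obtained along a sequence of widths. That is enough to determine $s_*$ and the exponents in Corollary 2. We do not claim a matching lower bound at every width.

## 7. Conclusion

For an arbitrary activation function, rates up to $n^{-1/2}$ on spectral Barron spaces are decided by the width needed to approximate one univariate wave slightly better than the zero function does. The conclusion of Theorem A holds exactly when this width stays bounded as the frequency grows. Otherwise no rate holds on $\mathscr B^m$ at all. For bounded activation functions, the smoothness needed for the rate $n^{-1/2}$ in $L^2$ can be any number in $[0,1]$.

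Two questions remain open here. Our examples with $s_*>1/2$ are discontinuous, since Lemma 3 requires finitely many values, and we have not determined the range of $s_*$ over bounded continuous activation functions. For $e^{-|t|}$, Example 1 and Theorem 3(a) give $1/4\le s_*\le1/2$, and we have not determined the exact value.
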